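# Gegenbauer Acceleration of Explicit Monotone Methods for Semilinear Elliptic Difference Equations on Rectangular Domains

Claude

*Autonomous unpublished manuscript*

**Abstract**—The explicit AOR methods of Y.-M. Wang enclose the solutions of a semilinear elliptic difference system between monotone sequences, but need order $h^{-2}$ iterations on the model problem. We construct a faster explicit relaxation for constant coefficient problems on rectangular domains of any dimension $n$, with a Dirichlet, Neumann or constant Robin condition on each face. Its factors come from the Gegenbauer polynomials of index $2n-1$, and it evaluates the nonlinearity once per cycle. Under a one-sided Lipschitz condition, every iterate is an upper or a lower solution, and the iterates converge monotonically to the extremal solutions. If this condition and Wang's uniqueness condition hold uniformly in $h$, then $O(h^{-1}\log(1/\varepsilon))$ steps reduce the width of the enclosure by the factor $\varepsilon$. We also prove three lower bounds for the Dirichlet Laplacian on a cube. For $n\ge2$, order $h^{-2}$ steps remain necessary for monotone AOR with one splitting, a consistent ordering and any fixed parameters. The same holds for monotone two-step relaxation with varying factors in $[1,2]$ if the nonlinearity is evaluated at every step. Finally, among polynomial accelerations that preserve upper solutions, our rate is asymptotically optimal within a factor $4/3$ for cycle lengths $1\ll\ell\ll h^{-1}$.

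**Keywords**—Semilinear elliptic problem, Upper and lower solutions, Explicit relaxation, Gegenbauer polynomials, Lower bounds.

## 1. INTRODUCTION

Iterations that start from upper and lower solutions give two-sided error bounds at every step. We ask how much speed an explicit iteration must give up to retain this property. Consider the problem

$$
-\sum_{j=1}^n a_j\frac{\partial^2u}{\partial x_j^2}=f(x,u)\quad\text{in }\Omega,\qquad
\alpha\frac{\partial u}{\partial\nu}+\beta u=g\quad\text{on }\partial\Omega. \tag{1.1}
$$

Here $\Omega\subset\mathbf R^n$ is rectangular, the $a_j$ are positive constants, and $\alpha,\beta\ge0$ are constant on each face, with $\alpha+\beta>0$. Take a mesh of width $h$ with $N_j\ge2$ interior points in direction $j$, and put $N_0=\min_jN_j$. Central differences in $\Omega$ and one-sided differences on $\partial\Omega$ give

$$
AU=F(U)+G, \tag{1.2}
$$

where $F(U)$ has continuous components $F_i(U_i)$ and

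$$
A=\sum_{j=1}^n a_j\,I\otimes\cdots\otimes(2I-B_j)\otimes\cdots\otimes I. \tag{1.3}
$$

The $N_j\times N_j$ matrix $B_j$ is tridiagonal, with off-diagonal entries $1$. Its diagonal vanishes except for the first and last entries, which have the form $\alpha/(\alpha+h\beta)\in[0,1]$. We write $\mu\ge0$ for the smallest eigenvalue of $A$.

A vector $\overline U$ is an *upper solution* if $A\overline U\ge F(\overline U)+G$, and a *lower solution* $\underline U$ satisfies the reverse inequality. The pair is *ordered* if $\underline U\le\overline U$, and we then put $\mathbf K=\{U:\underline U\le U\le\overline U\}$. Inequalities between vectors or matrices are entrywise. For $\underline U_i\le t\le s\le\overline U_i$, we consider the conditions

$$
F_i(s)-F_i(t)\ge-M(s-t),\qquad M\ge0, \tag{1.4}
$$

$$
F_i(s)-F_i(t)\le\sigma(s-t),\qquad -M\le\sigma<\mu. \tag{1.5}
$$

Following White [1] and Bai [2], Wang [3] introduced parallel multisplitting explicit AOR methods for a class of systems that includes (1.2). Under (1.4), he proved monotone convergence to the maximal and minimal solutions in $\mathbf K$ for relaxation factors $r\in[0,1]$ and acceleration factors $\omega\in(0,1]$. Under (1.5) these solutions coincide. The related monotone point methods of Ortega and Rheinboldt [4] and Boglaev [5] are also of Gauss–Seidel or underrelaxed type, while block methods such as [6] solve linear systems at each step.

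In Wang's parameter range, the Dirichlet model problem takes order $h^{-2}$ iterations (Remark 4.1). His comparison theorem favours larger $\omega$, and his Table 5.1 shows further gains when $r$ or $\omega$ exceeds $1$. This raises two questions.

(i) Can larger parameters improve the order $h^{-2}$ without destroying monotonicity?

(ii) Can some other explicit iteration, with comparable work per step, do so?

For the Dirichlet Laplacian with $n\ge2$, we show that the answer to (i) is no for consistently ordered AOR with one splitting. The answer to (ii) is yes in every dimension, and the order becomes $h^{-1}$. The construction rests on the following fact: the Gegenbauer polynomials of index $2n-1$ and degree at most $N_0$ take entrywise nonnegative values at the matrix $I-A/(2\sum_ja_j)$.

The form of our recurrence is that of the semi-iterative methods of Golub and Varga [7]. Jacobi polynomials were used in such recurrences by Brakhage [8] for ill-posed problems, and by Berthier, Bach and Gaillard [9] for averaging on networks. Berthier and Li [10] related the latter iteration to the Euler–Poisson–Darboux equation. These works concern norm estimates and scaling limits, whereas we need exact signs on a finite mesh, up to its boundary. We obtain them from the positive definiteness of Gegenbauer polynomials on spheres, as in Schoenberg [11]. The proof of our first lower bound is guided by Garabedian's view of overrelaxation as a damped wave equation [12], and by the dependence on dimension of the maximum principle for that equation [13].

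Section 2 defines the method, and Section 3 proves its monotone convergence and estimates its rate. Section 4 contains the lower bounds. Section 5 treats Wang's logistic example and extends the method to Dirichlet problems with a scalar $C^2$ diffusion coefficient. General anisotropic variable coefficients, which are allowed in [3], are not covered.

## 2. EXPLICIT GEGENBAUER RELAXATION METHOD

Put

$$
d=2\sum_ja_j,\qquad P=I-\frac Ad,\qquad \xi=1+\frac Md,\qquad J=\frac P\xi,\qquad
\Phi(U)=\frac{MU+F(U)+G}{d+M}.
$$

The matrix $P$ is symmetric, nonnegative and irreducible. Its largest eigenvalue is $x_0=1-\mu/d$, with an eigenvector $\varphi>0$. System (1.2) becomes

$$
R(U):=(I-J)U-\Phi(U)=0. \tag{2.1}
$$

Upper solutions are the vectors with $R(U)\ge0$, and (1.4) says that $\Phi$ is isotone on $\mathbf K$.

Let $\lambda=2n-1$. The monic Gegenbauer polynomials of index $\lambda$ are given by $\pi_0=1$, $\pi_1=x$ and

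$$
\pi_{k+1}=x\pi_k-b_k\pi_{k-1},\qquad
b_k=\frac{k(k+2\lambda-1)}{4(k+\lambda)(k+\lambda-1)}. \tag{2.2}
$$

Their zeros lie in $(-1,1)$, and

$$
(1-x^2)\pi_k''-(2\lambda+1)x\pi_k'+k(k+2\lambda)\pi_k=0 \tag{2.3}
$$

(see [14]). Define acceleration factors by

$$
\omega_1=1,\qquad \omega_{k+1}=\left(1-\xi^{-2}b_k\omega_k\right)^{-1}. \tag{2.4}
$$

Since $0<b_k\le1/4$, induction gives $1\le\omega_k<2$.

**METHOD.** Fix a cycle length $\ell$ with $1\le\ell\le N_0$. Given $U^m$, set $V^{-1}=V^0=U^m$, compute

$$
V^{k+1}=\omega_{k+1}\left(JV^k+\Phi(U^m)\right)+(1-\omega_{k+1})V^{k-1},\qquad k=0,\dots,\ell-1, \tag{2.5}
$$

and put $U^{m+1}=V^\ell$.

A *step* is one application of (2.5). It uses only neighbouring mesh points, and all its components can be computed in parallel. A cycle is a linear iteration of fixed length, with no equations to solve and no stopping test. In the Dirichlet case, $\ell=1$ gives Wang's method with $r=0$ and $\omega=1$.

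By (2.2) and (2.4), $\omega_{k+1}=\xi\pi_k(\xi)/\pi_{k+1}(\xi)$. Define the polynomials

$$
p_k(x)=\frac{\pi_k(x)}{\pi_k(\xi)},\qquad q_k(x)=\frac{1-p_k(x)}{1-x/\xi}.
$$

Then $p_{k+1}=\omega_{k+1}(x/\xi)p_k+(1-\omega_{k+1})p_{k-1}$. It follows by induction that $V^k=\Psi_k(U^m)$, where

$$
\Psi_k(U)=p_k(P)U+q_k(P)\Phi(U)=U-q_k(P)R(U). \tag{2.6}
$$

The same recurrence gives $q_0=0$, $q_1=1$ and

$$
q_{k+1}-q_k=\omega_{k+1}p_k+(\omega_{k+1}-1)(q_k-q_{k-1}),\qquad k\ge1. \tag{2.7}
$$

## 3. THE CONVERGENCE OF THE METHOD

We begin in one dimension. Let $\chi_k$ be the Chebyshev polynomials of the second kind, so that $\chi_k(\cos t)=\sin((k+1)t)/\sin t$. Let $B_0$ be the $N\times N$ tridiagonal matrix with diagonal $0$ and off-diagonal entries $1$, and let $e_1,\dots,e_N$ be the coordinate vectors.

**LEMMA 3.1.** *If $B\ge B_0$, then $\chi_k(B/2)\ge0$ for $0\le k\le N$.*

PROOF. The matrices $X_k=\chi_k(B_0/2)$ satisfy $X_{k+1}=B_0X_k-X_{k-1}$. Hence

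$$
X_ke_1=e_{k+1}\quad(0\le k<N),\qquad X_Ne_1=0, \tag{3.1}
$$

and therefore $X_{N+l}e_1=-X_{N-l}e_1$ for $0\le l\le N$. For $k\le N$ and $0\le j<N$, the product formula for $\chi_k\chi_j$ gives

$$
X_ke_{j+1}=X_kX_je_1=\left(X_{|k-j|}+X_{|k-j|+2}+\cdots+X_{k+j}\right)e_1.
$$

Suppose an index $N+l$ with $l\ge1$ occurs in this sum. The index $N-l$ has the same parity, and $N-l\ge2N-k-j\ge|k-j|$. Thus it also occurs, and the two terms cancel. The remaining terms are nonnegative by (3.1), so $X_k\ge0$.

For general $B$, put $\Gamma(t)=\sum_kX_kt^k=((1+t^2)I-tB_0)^{-1}$. As formal power series,

$$
\sum_k\chi_k(B/2)t^k=\left((1+t^2)I-tB\right)^{-1}=\sum_{j\ge0}\bigl(t\,\Gamma(t)(B-B_0)\bigr)^j\,\Gamma(t).
$$

The coefficient of $t^k$ is a sum of products of $B-B_0$ and $X_0,\dots,X_k$. It is therefore nonnegative for $k\le N$. ∎

**THEOREM 3.1.** *For every matrix (1.3), $\pi_k(P)\ge0$ for $0\le k\le N_0$.*

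PROOF. Let $w_j=2a_j/d$, so that $\sum_jw_j=1$. Expand

$$
\pi_k(w_1x_1+\cdots+w_nx_n)=\sum_{i_1+\cdots+i_n\le k}c_{\mathbf i}\,\chi_{i_1}(x_1)\cdots\chi_{i_n}(x_n). \tag{3.2}
$$

We claim that every $c_{\mathbf i}$ is nonnegative.

We use the addition theorem for spherical harmonics [14, Chapter 9]. For $q\ge3$ and $u,v\in S^{q-1}$, it states that the Gegenbauer polynomial of degree $k$ and index $(q-2)/2$, evaluated at $u\cdot v$, is a positive multiple of $\sum_YY(u)Y(v)$. Here $Y$ runs over a real orthonormal basis of the spherical harmonics of degree $k$. The theorem applies to $\chi_k$ on $S^3$ and, because $\lambda=(4n-2)/2$, to $\pi_k$ on $S^{4n-1}$.

Let $u=(u_1,\dots,u_n)$ and $v=(v_1,\dots,v_n)$ be independent and uniformly distributed on $(S^3)^n$. The variables $x_j=u_j\cdot v_j$ are independent with density $(2/\pi)\sqrt{1-x^2}$, for which the $\chi_i$ are orthonormal. The vector $\hat u=(\sqrt{w_1}u_1,\dots,\sqrt{w_n}u_n)$ lies on $S^{4n-1}$, and $\hat u\cdot\hat v=\sum_jw_jx_j$. Consequently,

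$$
c_{\mathbf i}=\mathbf E\Bigl[\pi_k(\hat u\cdot\hat v)\prod_{j=1}^n\chi_{i_j}(u_j\cdot v_j)\Bigr].
$$

Apply the addition theorem to each factor. The expression in brackets becomes a finite sum $\sum_lZ_l(u)Z_l(v)$ with real functions $Z_l$. Hence $c_{\mathbf i}=\sum_l(\mathbf EZ_l)^2\ge0$.

Now replace each $x_j$ in (3.2) by $I\otimes\cdots\otimes(B_j/2)\otimes\cdots\otimes I$. These matrices commute, and their weighted sum is $P$. Thus

$$
\pi_k(P)=\sum_{\mathbf i}c_{\mathbf i}\,\chi_{i_1}(B_1/2)\otimes\cdots\otimes\chi_{i_n}(B_n/2).
$$

Since $i_j\le k\le N_j$, Lemma 3.1 shows that every term is nonnegative. ∎

**REMARK 3.1.** No smaller positive index works for the Dirichlet Laplacian. At a corner of the mesh, the diagonal entry of $\pi_2(P)=P^2-b_1I$ is $1/(4n)-1/(2\lambda+2)$. This is negative when $0<\lambda<2n-1$.

**THEOREM 3.2.** *Let $A$ have the form (1.3), let $\overline U,\underline U$ be ordered upper and lower solutions, and assume (1.4). Let $\overline U^m$ and $\underline U^m$ be generated by the Method from $\overline U$ and $\underline U$. Then, for $m\ge0$ and $0\le k<\ell$,*

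$$
\underline U^m\le\Psi_k(\underline U^m)\le\Psi_{k+1}(\underline U^m)\le
\Psi_{k+1}(\overline U^m)\le\Psi_k(\overline U^m)\le\overline U^m. \tag{3.3}
$$

*For $0\le k\le\ell$, each $\Psi_k(\overline U^m)$ is an upper solution and each $\Psi_k(\underline U^m)$ is a lower solution. The two sequences converge to the maximal and the minimal solution of (1.2) in $\mathbf K$, respectively.*

PROOF. Theorem 3.1 and (2.7) give

$$
p_k(P)\ge0\quad(0\le k\le\ell),\qquad 0=q_0(P)\le I=q_1(P)\le\cdots\le q_\ell(P).
$$

By the first expression in (2.6), each $\Psi_k$ is isotone on $\mathbf K$. By the second, $\Psi_k(\overline U)$ decreases and $\Psi_k(\underline U)$ increases with $k$. This proves (3.3) for $m=0$, and shows that all these vectors lie in $\mathbf K$.

Since $(I-J)q_k(P)=I-p_k(P)$, we have

$$
R(\Psi_k(U))=p_k(P)R(U)+\bigl[\Phi(U)-\Phi(\Psi_k(U))\bigr].
$$

Both terms are nonnegative for $U=\overline U$ and nonpositive for $U=\underline U$. So the new vectors are again ordered upper and lower solutions, and induction on $m$ proves the first two assertions.

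The sequences are monotone and bounded, so they converge. The first step of a cycle changes the iterate by $-R(U^m)$. Hence $R(U^m)\to0$, and by continuity both limits solve (2.1). Finally, any solution $U^*\in\mathbf K$ is fixed by the isotone map $\Psi_\ell$. Therefore $\underline U^m\le U^*\le\overline U^m$ for all $m$. ∎

**REMARK 3.2.** The matrix $A$ may be singular, so the pure Neumann problem is included. The proof also applies to any system (2.1) in which $\Phi$ is continuous and isotone on $\mathbf K$, whether or not $\Phi$ acts componentwise.

**THEOREM 3.3.** *Assume (1.5) in addition to the hypotheses of Theorem 3.2, and put*

$$
\Lambda_\ell=\frac{\ell(\ell+4n-2)}{4n-1},\qquad
\theta=1-\frac{\mu-\sigma}{M+\mu+d/\Lambda_\ell}. \tag{3.4}
$$

*Then $\|\overline U^m-\underline U^m\|_2\le\theta^m\|\overline U-\underline U\|_2$.*

*In particular, fix $\Omega$ and the $a_j$, take $\ell=N_0$, and suppose that $M\le M_0h^2$ and $\mu-\sigma\ge c_0h^2$ with $M_0$ and $c_0>0$ independent of $h$. Then $O(h^{-1}\log(1/\varepsilon))$ steps reduce the Euclidean width of the enclosure by any factor $\varepsilon\le1/2$.*

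PROOF. We first show that

$$
\|p_\ell(P)\|_2=p_\ell(x_0)\le\bigl(1+(M+\mu)\Lambda_\ell/d\bigr)^{-1}. \tag{3.5}
$$

The equality holds because $p_\ell(P)$ is symmetric and nonnegative and has the positive eigenvector $\varphi$. For the same reason, $\pi_k(x_0)\ge0$ for all $k\le\ell$. The inequality is strict for $k<\ell$, since a first zero would give $\pi_{k+1}(x_0)<0$ by (2.2).

Let $\mathcal J$ be the symmetric tridiagonal matrix of order $\ell$ with zero diagonal and off-diagonal entries $\sqrt{b_k}$. The numbers $\pi_k(x_0)$ are the leading principal minors of $x_0I-\mathcal J$, so this matrix is positive semidefinite. The eigenvalues of $\mathcal J$ are the zeros $z_1,\dots,z_\ell$ of $\pi_\ell$. Hence $z_i\le x_0\le1\le\xi$.

By (2.3), $\sum_i(1-z_i)^{-1}=\pi_\ell'(1)/\pi_\ell(1)=\Lambda_\ell$. It follows that

$$
p_\ell(x_0)=\prod_i\Bigl(1-\frac{1-x_0}{1-z_i}\Bigr)\prod_i\Bigl(1+\frac{\xi-1}{1-z_i}\Bigr)^{-1}
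\le\frac{e^{-(1-x_0)\Lambda_\ell}}{1+(\xi-1)\Lambda_\ell}
\le\frac1{1+(\xi-x_0)\Lambda_\ell}.
$$

Since $\xi-x_0=(M+\mu)/d$, this proves (3.5).

By (1.5) and (2.6),

$$
0\le\overline U^{m+1}-\underline U^{m+1}\le T(\overline U^m-\underline U^m),\qquad
T=p_\ell(P)+\frac{M+\sigma}{d+M}\,q_\ell(P).
$$

The matrix $T$ is symmetric and nonnegative, with eigenvector $\varphi$. Using $1-x_0/\xi=(M+\mu)/(d+M)$ and (3.5), we obtain

$$
\|T\|_2=1-\frac{\mu-\sigma}{M+\mu}\bigl(1-p_\ell(x_0)\bigr)\le\theta.
$$

For the last assertion, note that $\mu=O(h^2)$, because $\mu$ is largest in the Dirichlet case. Also $d/\Lambda_{N_0}=O(h^2)$. Thus $\theta$ stays below a constant less than $1$, and each cycle has $O(h^{-1})$ steps. ∎

## 4. LOWER BOUNDS FOR MONOTONE SEQUENCES

In this section, $A$ is the Dirichlet Laplacian on the unit cube. Thus $a_j=1$, $B_j=B_0$, $N_j=N_0$ and $h=1/(N_0+1)$. We assume $0\le M\le M_0h^2$ with $M_0$ fixed. Writing $\rho$ for the spectral radius, we put

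$$
\bar x=\rho(J)=\xi^{-1}\cos\pi h=1-O(h^2).
$$

The *test problem* is $F(U)=-MU$, $G=0$, that is, $\Phi=0$. Its only solution is $0$.

**DEFINITION 4.1.** *Consider an iteration whose parameters may depend on $A$ and $M$, but not on $F$, $G$ or the initial vector. It is called monotone if, for all $F,G$ and ordered upper and lower solutions satisfying (1.4), the sequence starting at $\overline U$ is nonincreasing and converges to a solution in $\mathbf K$.*

Let $L$ be the strictly lower triangular part of $J$. An ordering of the mesh is *consistent* if there are integers $l_i$ with $l_i-l_j=1$ whenever $L_{ij}\ne0$. The natural and red–black orderings are consistent. In our notation, Wang's method with all shifts equal to $M$ is

$$
U^{m+1}=U^m-WR(U^m),\qquad W=\omega\sum_kE_k(I-rL_k)^{-1}, \tag{4.1}
$$

where $0\le L_k\le L$ and the nonnegative diagonal weights $E_k$ sum to $I$. On the test problem, its iteration matrix is $T=I-W(I-J)$.

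**REMARK 4.1.** For a consistent ordering, $r\in[0,1]$ and $\omega\in(0,1]$, a standard comparison gives $\rho(T)\ge\bar x^2$ for every multisplitting. Indeed, $T\ge0$ and $W\le(I-L)^{-1}$. The Gauss–Seidel matrix $(I-L)^{-1}L^\top$ has spectral radius $\bar x^2$ [15], and a Perron vector $v$ of it satisfies $(I-J)v=(\bar x^{-2}-1)L^\top v\ge0$. Hence $Tv\ge\bar x^2v$.

The next theorem allows arbitrary $r$ and $\omega$ in the case of one splitting.

**THEOREM 4.1.** *Let $n\ge2$, let the ordering be consistent, and let $W=\omega(I-rL)^{-1}$, where $r\ge0$ and $\omega>0$ may depend on $h$. If (4.1) is monotone, then*

$$
\rho(T)\ge1-Ch^2,
$$

*where $C$ depends only on $n$ and $M_0$.*

PROOF. *Step 1: a convexity property.* Start the test problem at the upper solution $(I-J)^{-1}e_j$, with lower solution $0$. Then $U^m-U^{m+1}=T^mWe_j$. Since $j$ is arbitrary, monotonicity gives $T^mW\ge0$ for all $m$, and $\rho(T)<1$. For $s\ge0$, put

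$$
K(s)=\sum_{m\ge0}(1+\omega s)^{-m-1}T^mW=\bigl[(1+s)I-(1+rs)L-L^\top\bigr]^{-1}.
$$

The entries of $K(s)$ are positive, because those of $K(0)=(I-J)^{-1}$ are. They are sums of log-convex functions of $s$, and so are log-convex.

Let $D=\operatorname{diag}((1+rs)^{l_i/2})$. Consistency gives $K(s)=DH(s)D^{-1}$, where

$$
H(s)=\bigl[(1+s)I-\sqrt{1+rs}\,J\bigr]^{-1}.
$$

As $H$ is symmetric, $H_{ij}=\sqrt{K_{ij}K_{ji}}$, which is again log-convex. Thus $v^\top H(s)v$ is convex in $s$ for every $v\ge0$.

*Step 2: $r$ stays away from $2$.* Suppose that there are monotone methods with $h\to0$ and $r\to2$. Let $\phi$ be the unit Perron vector of $B_0$, and take

$$
v=e_1\otimes e_{\lceil N_0/2\rceil}\otimes\phi^{\otimes(n-2)}.
$$

The moments of the spectral measures of $B_0$ at $e_1$ and at $e_{\lceil N_0/2\rceil}$ count closed walks. They converge to the corresponding counts on the half-line and on the line. Hence the spectral measure of $J$ at $v$ converges to the law of $1-Y$, where

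$$
Y=\frac{2-\cos t_1-\cos t_2}{n}
$$

and $(t_1,t_2)$ has density $2\pi^{-2}\sin^2t_1$ on $[0,\pi]^2$.

For $s>0$ we have $\sqrt{1+2s}<1+s$, so we may pass to the limit in $v^\top H(s)v$. The limit

$$
g(s)=\frac1{\sqrt{1+2s}}\,\mathbf E\frac1{Y+\eta},\qquad \eta=\frac{1+s}{\sqrt{1+2s}}-1,
$$

is therefore convex on $(0,\infty)$. Now $Y\asymp t_1^2+t_2^2$. Integration in polar coordinates gives $g_0:=\mathbf EY^{-1}<\infty$ and

$$
g_0-\mathbf E\frac1{Y+\eta}=\eta\,\mathbf E\frac1{Y(Y+\eta)}\asymp\eta\log\frac1\eta\qquad(\eta\to0).
$$

Since $\eta\sim s^2/2$, we find that

$$
g_0(1-s)-g(s)\asymp s^2\log(1/s)\qquad(s\to0).
$$

Thus $g$ extends continuously to $0$, has the tangent $g_0(1-s)$ there, and lies strictly below this tangent for small $s>0$. This contradicts convexity. So there is a $\delta=\delta(n,M_0)>0$ such that $|r-2|\ge\delta$ for every monotone method with $h$ sufficiently small.

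*Step 3: the rate.* The diagonal similarity of Step 1, now with complex $s=-\zeta$, shows that $1-\omega\zeta$ is an eigenvalue of $T$ whenever $(1-\zeta)^2=\bar x^2(1-r\zeta)$. (If $1-r\zeta=0$, then $\zeta=1$, and the relevant matrix $-L^\top$ is singular.) This equation is

$$
\zeta^2-(2-r\bar x^2)\zeta+1-\bar x^2=0.
$$

Since $\rho(T)<1$, both roots have positive real part, and so $r<2/\bar x^2$. For small $h$, Step 2 then gives $r\le2-\delta$. The roots $\zeta_-\le\zeta_+$ are therefore real, with $\zeta_+\ge\delta/2$. Using $\omega\zeta_+<2$, we obtain

$$
\omega\zeta_-=\frac{\omega(1-\bar x^2)}{\zeta_+}\le\frac{8(1-\bar x^2)}{\delta^2}.
$$

Hence $\rho(T)\ge1-Ch^2$ for small $h$. Enlarging $C$ covers the remaining meshes. ∎

Our method differs from (4.1) both in its varying factors and in holding $\Phi$ fixed during a cycle. The next theorem shows that the second feature cannot be dropped.

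**THEOREM 4.2.** *Let $n\ge2$, and let $\omega_1=1$ and $\omega_2,\omega_3,\ldots\in[1,2]$ be arbitrary. Suppose that the iteration*

$$
V^{k+1}=\omega_{k+1}\bigl(JV^k+\Phi(V^k)\bigr)+(1-\omega_{k+1})V^{k-1},\qquad V^{-1}=V^0,
$$

*is monotone. Then $\omega_k\le\bar\omega:=2/(1+\sqrt{1-1/n})$ for all $k$. On the test problem with $V^0=\varphi$,*

$$
V^k\ge\Bigl(1-k\sqrt{\tfrac n{n-1}}\,(1-\bar x)\Bigr)\varphi.
$$

*In particular, halving the error takes at least order $h^{-2}$ steps.*

PROOF. On the test problem, $V^k=v_k\varphi$, where the $v_k$ are nonnegative and nonincreasing, and

$$
v_k-v_{k+1}=\omega_{k+1}(1-\bar x)v_k+(\omega_{k+1}-1)(v_{k-1}-v_k). \tag{4.2}
$$

Let $i$ be a corner node and $e$ its coordinate vector. Then $J_{ii}=0$ and $\kappa:=(J^2)_{ii}\le1/(4n)$.

Fix $k\ge1$ with $v_k<v_{k-1}$, and let $\tau>0$. Modify only the component $\Phi_i$: let it be $0$ above $V_i^{k-1}$, equal to $-\tau$ below $V_i^k$, and linear in between. The new $\Phi$ is isotone, and $\varphi$ and $-\tau(I-J)^{-1}e$ are ordered upper and lower solutions.

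The new iterates agree with the old ones up to index $k$. From that index on, monotonicity forces $\Phi$ to take the value $-\tau e$. The new iterates are therefore $V^{k+j}-\tau Y^j$, where $Y^{-1}=Y^0=0$ and

$$
Y^{j+1}=\omega_{k+j+1}(JY^j+e)+(1-\omega_{k+j+1})Y^{j-1}.
$$

Letting $\tau\to\infty$ shows that $Y_i^1\le Y_i^2\le Y_i^3$. With $(a,b,c)=(\omega_{k+1},\omega_{k+2},\omega_{k+3})$, this reads

$$
a\le b\le abc\,\kappa+c+(1-c)a. \tag{4.3}
$$

We check that (4.3) holds for every $k\ge1$. By (4.2), the $v_k$ decrease strictly as long as they are positive. Suppose that $v_q$ is the first to vanish. Then (4.3) gives $\omega_2\le\cdots\le\omega_{q+1}$, while $0\le v_{q+1}=(1-\omega_{q+1})v_{q-1}$ forces $\omega_{q+1}=1$. All these factors then equal $1$, so $v_q=\bar x^q>0$, a contradiction.

Thus the $\omega_k$ increase to a limit $\omega\le2$, and (4.3) yields $\omega-1\le\omega^2/(4n)$. This gives $\omega\le\bar\omega$. Finally, induction in (4.2), with $v_k\le1$, gives

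$$
v_k-v_{k+1}\le\frac{\bar\omega}{2-\bar\omega}(1-\bar x)=\sqrt{\tfrac n{n-1}}\,(1-\bar x).
$$

Summing over $k$ completes the proof. ∎

**REMARK 4.2.** Restarts are included, since they correspond to $\omega_k=1$. The proof uses steep nonlinearities, which satisfy (1.4) but not (1.5).

It remains to ask whether other polynomials could do much better than ours. Let $F=0$ and $M=0$. A polynomial acceleration of $\ell$ Jacobi steps multiplies both the error and the residual by $p(P)$, where $\deg p\le\ell$ and $p(1)=1$. It takes all upper solutions to upper solutions exactly when $p(P)\ge0$.

**THEOREM 4.3.** *For each $n\ge1$, there is a sequence $\varepsilon_\ell\to0$, independent of $h$, with the following property. If $1\le\ell<N_0$, $\deg p\le\ell$, $p(1)=1$ and $p(P)\ge0$, then*

$$
\rho(p(P))\ge1-(1+\varepsilon_\ell)\frac{\ell^2}{3n}(1-\cos\pi h). \tag{4.4}
$$

PROOF. Put $u_i=\chi_i/(i+1)$, so that $u_i(1)=1$, and expand

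$$
p\Bigl(\frac{x_1+\cdots+x_n}n\Bigr)=\sum_{i_1+\cdots+i_n\le\ell}\gamma_{\mathbf i}\prod_ju_{i_j}(x_j). \tag{4.5}
$$

By (3.1), the numbers $\gamma_{\mathbf i}/\prod_j(i_j+1)$ are entries of $p(P)(e_1\otimes\cdots\otimes e_1)$. Hence $\gamma_{\mathbf i}\ge0$. Since $p(1)=1$, they define the law of a random multi-index $\mathbf i$.

The function $u_i(\cos t)$ is the average of $\cos lt$ over $l=-i,-i+2,\dots,i$, and $1-\cos lt\le l^2(1-\cos t)$. Thus $|u_i(x)|\le1$ and $1-u_i(x)\le i(i+2)(1-x)/3$ on $[-1,1]$. Setting every $x_j$ equal to $x_0=\cos\pi h$ in (4.5), we get

$$
\rho(p(P))\ge p(x_0)\ge1-\frac{1-x_0}3\Bigl(\mathbf E\sum_ji_j^2+2\ell\Bigr).
$$

It suffices to show that $\limsup\ell^{-2}\,\mathbf E\sum_ji_j^2\le1/n$ along any sequence of admissible polynomials with $\ell\to\infty$.

Passing to a subsequence, we may assume that $\mathbf i/\ell$ converges in law to a vector $y\ge0$ with $\sum_jy_j\le1$. Let $\Theta_1,\dots,\Theta_n$ be uniformly distributed on $S^2$, independent of each other and of $y$. Put

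$$
Z=(y_1\Theta_1,\dots,y_n\Theta_n)\in\mathbf R^{3n}.
$$

Fix $t=(t_1,\dots,t_n)\in(\mathbf R^3)^n$, and take $x_j=1-|t_j|^2/(2\ell^2)$ in (4.5). Write $\operatorname{sinc}z=(\sin z)/z$. Then $u_i(x_j)-\operatorname{sinc}(i|t_j|/\ell)\to0$ uniformly for $0\le i\le\ell$, and so

$$
\mathbf E\,e^{\sqrt{-1}\,t\cdot Z}=\mathbf E\prod_j\operatorname{sinc}(y_j|t_j|)=\lim p\Bigl(1-\frac{|t|^2}{2n\ell^2}\Bigr).
$$

The right side depends only on $|t|$, so the law of $Z$ is invariant under rotations of $\mathbf R^{3n}$. Its support lies in the set $\{z:\sum_j|z_j|\le1\}$. Any point $z$ of the support can be rotated so that each of its $n$ blocks has length $|z|/\sqrt n$. Hence $\sqrt n\,|z|\le1$ on the support, and $\mathbf E\sum_jy_j^2=\mathbf E|Z|^2\le1/n$. ∎

**REMARK 4.3.** By (4.4), a polynomial acceleration that preserves upper solutions needs at least order $h^{-1}$ steps to halve the worst-case error. Moreover, let $\ell\to\infty$ and $\ell h\to0$. By (3.5), our method satisfies

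$$
1-\rho(p_\ell(P))\ge(1-o(1))\frac{\ell^2}{4n-1}(1-\cos\pi h).
$$

In this regime its rate can be improved by at most the factor $(4n-1)/(3n)<4/3$, and for $n=1$ it is asymptotically optimal. We do not determine the best constant for $n\ge2$.

## 5. APPLICATIONS

Wang's logistic example [3, Section 5] is

$$
-\Delta u=\pi^2u(1-u)+q(x,y)\quad\text{in }(0,1)^2,\qquad u=0\quad\text{on the boundary},
$$

where $0\le q\le2+\pi^2/16$. The constants $5/4$ and $0$ are ordered upper and lower solutions, and we may take $M=15h^2$ and $\sigma=\pi^2h^2$. For $h\le1/20$ and $\ell=N_0$, we have $\mu\ge19.69h^2$ and $d/\Lambda_\ell\le28h^2$. Formula (3.4) then gives $\theta<0.85$.

Hence every $15$ cycles, which take fewer than $15/h$ steps, reduce the width of the enclosure by a factor of ten. For comparison, Gauss–Seidel takes about $0.23h^{-2}$ sweeps per digit on the Poisson problem. Our bound is smaller than this for $h$ below about $1/65$, so the gain it guarantees concerns fine meshes.

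The method also applies to the Dirichlet problem for $-\nabla\cdot(a(x)\nabla u)=f(x,u)$ on the unit cube. Let $A_a$ be the usual difference matrix, given by

$$
(A_aU)_i=\sum_{j\sim i}a\Bigl(\frac{x_i+x_j}2\Bigr)(U_i-U_j).
$$

Here $x_i$ denotes a mesh point, the sum is over its $2n$ neighbours, and $U_j=0$ at boundary points.

**THEOREM 5.1.** *Let $a\in C^2([0,1]^n)$ be positive, and let $\overline U,\underline U$ be ordered upper and lower solutions of $A_aU=F(U)+G$. Suppose that there are constants $\gamma_0\ge0$, $\sigma_0\ge-\gamma_0$ and $c_0>0$, independent of $h$, such that*

(i) *the difference quotients of each $F_i$ on $[\underline U_i,\overline U_i]$ lie in $[-\gamma_0h^2,\sigma_0h^2]$;*

(ii) *the smallest eigenvalue of $A_a$ is at least $(\sigma_0+c_0)h^2$.*

*Then, for small $h$, the Method with $\ell=N_0$, applied to the rescaled system (5.1) below, has all the properties stated in Theorem 3.2. Moreover,*

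$$
\|\overline U^m-\underline U^m\|_2\le C\vartheta^m\|\overline U-\underline U\|_2,
$$

*with $C$ and $\vartheta<1$ independent of $h$.*

PROOF. We use a discrete Liouville transformation. Put $S=\operatorname{diag}(\sqrt{a(x_i)})$ and $\hat A=S^{-1}A_aS^{-1}$, and let $A_1$ be the Dirichlet Laplacian. By Taylor's formula, $\hat A-A_1$ has entries $O(h^2)$ and is supported on the same stencil.

Take $A=(1-ch^2)A_1$ and $M=c'h^2$. If first $c$ and then $c'$ is chosen large enough, then

$$
A+MI-\hat A\ge\gamma_0h^2S^{-2}.
$$

For small $h$, the matrix $A$ has the form (1.3), and we define $d$, $P$ and $J$ from $A$ and $M$ as in Section 2. In the variable $X=SU$, the system is

$$
(I-J)X=\Phi(X):=\frac{(A+MI-\hat A)X+S^{-1}\bigl(F(S^{-1}X)+G\bigr)}{d+M}. \tag{5.1}
$$

By (i), $\Phi$ is isotone. The scaling preserves upper and lower solutions, so Theorem 3.2 applies by Remark 3.2.

To estimate the rate, put

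$$
Z=\frac{A+MI-\hat A+\sigma_0h^2S^{-2}}{d+M}\ge0,\qquad
H=I-J-Z=\frac{S^{-1}(A_a-\sigma_0h^2I)S^{-1}}{d+M}.
$$

Then $\|Z\|_2=O(h^2)$, and (ii) gives $\|H^{-1}\|_2=O(h^{-2})$. By (i) and (2.6),

$$
0\le\overline X^{m+1}-\underline X^{m+1}\le T(\overline X^m-\underline X^m),\qquad
T=p_\ell(P)+q_\ell(P)Z=I-q_\ell(P)H\ge0.
$$

The matrix $H$ is positive definite with nonpositive off-diagonal entries. Hence $\psi=H^{-1}\mathbf 1>0$, where $\mathbf 1$ is the vector of ones. Since $T\psi\le\psi-\mathbf 1$, we have $\rho(T)<1$. Furthermore,

$$
(I-T)^{-1}=(I+H^{-1}Z)\bigl(I-p_\ell(P)\bigr)^{-1}.
$$

By (3.5), the norm of this matrix is bounded by a constant $C_0\ge1$ independent of $h$.

Let $\delta=1/(2C_0)$. Rearranging a series with nonnegative terms gives

$$
\sum_{m\ge0}(1-\delta)^{-m-1}T^m=\sum_{k\ge0}\delta^k(I-T)^{-k-1}.
$$

The right side has norm at most $2C_0$. The spectral norm is monotone on nonnegative matrices, so $\|T^m\|_2\le2C_0(1-\delta)^m$. Since $S$ and $S^{-1}$ are bounded uniformly in $h$, the estimate follows. ∎
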